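# EMPIRICAL BAYESIAN INFERENCE ON THE SMOOTHNESS OF TAME SIGNALS

Claude

*Autonomous unpublished manuscript*

The Sobolev smoothness of an arbitrary signal in white noise can be neither estimated nor tested consistently. We show that this obstruction disappears for *tame* signals, those definable in some o-minimal structure. For every tame signal of positive smoothness, in particular for every bounded one, the marginal maximum likelihood estimator of the smoothness is strongly consistent. If the smoothness is also finite, the empirical Bayes estimator attains the risk of the monotone linear oracle with constant one, and the credible radius is asymptotically equal to the error. For signals of positive smoothness in polynomially bounded structures, a Sobolev space can be tested against its complement without any gap. Conversely, if a structure defines a continuous signal that is not tame, no constant inflation makes the credible balls cover all of its continuous signals. All asymptotic statements are for a fixed signal.

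*AMS subject classification.* Primary 62G10; secondary 62C12, 62G15, 62G20, 03C64.

*Key words and phrases.* Credible ball, empirical Bayes, o-minimal structure, regular variation, smoothness, white noise model.

## 1 Introduction

Let a signal $f\in L_2[0,1]^d$ be observed in Gaussian white noise. In the real trigonometric basis, arranged by nondecreasing length of the frequency, the data are
$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i\in\mathbb N,$$
where $\theta_i$ are the coefficients of $f$ and $\xi_i$ are independent standard normal variables. Put
$$\Theta_\beta=\Big\{\theta:\sum_i i^{2\beta}\theta_i^2<\infty\Big\},\qquad \bar\beta=\sup\{\beta\ge0:\theta\in\Theta_\beta\}\in[0,\infty].$$
Thus $\Theta_\beta$ is the periodic Sobolev space of order $d\beta$. We call $\bar\beta$ the smoothness of $f$.

Belitser and Enikeeva (2005) asked what the data reveal about $\bar\beta$. They studied a marginal maximum likelihood estimator $\hat\beta_n$ and showed that it rarely falls much below $\bar\beta$. For the opposite bound they introduced a condition on $\theta$, their Condition A. They also noted that the ideal problem, to test $\theta\in\Theta_{\beta_0}$ against $\theta\notin\Theta_{\beta_0}$, has no solution.

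Related work likewise requires the roughness of the signal to be visible at every scale. This is the self-similarity of Picard and Tribouley (2000), Giné and Nickl (2010) and Bull (2012). Knapik, Szabó, van der Vaart and van Zanten (2016) proved that $\hat\beta_n$ is consistent when $\theta_i\asymp i^{-\beta-1/2}$. Szabó, van der Vaart and van Zanten (2015) proved that credible balls, inflated by a large enough constant, cover signals with a "polished tail". Belitser (2017) weakened that condition for another prior. For noiseless data, Karvonen (2023) proved consistency of the Matérn smoothness estimator for compactly supported self-similar functions.

Such conditions are usually defended by showing that they hold generically. This says nothing about the particular functions that one meets. For instance, the indicator of a square is not self-similar in the sense of Szabó et al. (Example 2).

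We impose no condition on the coefficients, and assume instead that $f$ is *tame*, that is, definable in some o-minimal structure. This covers every function built in finitely many steps from arithmetic operations, powers, exponentials, logarithms, analytic functions on compact boxes, case distinctions, suprema and implicit equations. Neither the structure nor the complexity of the description need be known. For tame signals with $\bar\beta>0$, which is automatic for bounded ones, we prove the following.

1. The estimator $\hat\beta_n$ converges to $\bar\beta$ almost surely. For $\bar\beta<\infty$ the reason is that the Fourier tail of a tame signal is regularly varying (Theorems 1 and 2).
2. If the structure is polynomially bounded, a test based on $\hat\beta_n$ solves the ideal problem with finitely many errors. The smoothness of a subanalytic signal, if finite, is eventually recovered exactly (Theorem 3).
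3. If $\bar\beta<\infty$, the squared error of the empirical Bayes estimator, the squared credible radius and the risk of the monotone linear oracle are asymptotically equal. So every inflation factor $L>1$ gives coverage (Theorem 4).

Theorem 5 is a converse: for the continuous signals of an arbitrary structure, tameness is necessary as well as sufficient for such coverage. Theorem 6 obtains Karvonen's conclusion for tame functions, without his self-similarity and support assumptions.

These results are pointwise in $f$. Uniform inference on $\bar\beta$ is impossible, since a signal cannot be distinguished from a sufficiently long partial sum of its Fourier series, which is tame.

The use of o-minimality to exclude pathological examples is borrowed from optimization; see Kurdyka (1998). Our geometric input is the regular variation of volumes of definable families. For subanalytic families this follows from the finer results of Comte, Lion and Rolin (2000). We need it in every o-minimal structure and give a direct proof.

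Section 2 introduces the estimator and the tame signals. Section 3 contains the first two theorems, and Section 4 the lemmas behind them. Testing is treated in Section 5, the remaining theorems in Section 6, and two computations in the Appendix.

## 2 Empirical Bayes approach and tame signals

For $\beta>0$ consider the prior $\bigotimes_i\mathcal N(0,i^{-(2\beta+1)})$, and write
$$u=2\beta+1,\qquad N=N_n(\beta)=n^{1/u},\qquad w_i=w_i(\beta)=\frac1{1+(i/N)^u}.$$
The posterior is $\bigotimes_i\mathcal N(w_iX_i,w_i/n)$, with mean $\hat\theta(\beta)=(w_iX_i)_i$. Minus twice the marginal log-likelihood, relative to pure noise, is
$$Z_n(\beta)=\sum_i\big[-\log(1-w_i)-nw_iX_i^2\big].$$
Let $\hat\beta_n$ minimize $Z_n$ over a compact set $S_n\subset(0,\infty)$, and put $\hat N_n=N_n(\hat\beta_n)$. We assume that
$$\sup_{\beta\in K}\operatorname{dist}(\beta,S_n)=o(1/\log n)\quad\text{for every compact }K\subset(0,\infty).\tag{1}$$
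The interval $[1/n,n]$ and the grid $\{j/n:1\le j\le n^2\}$ both qualify.

The tail of the signal is $T(x)=\sum_{i>x}\theta_i^2$. For $\beta>0$,
$$\sup_x x^{2\beta}T(x)\le\sum_ii^{2\beta}\theta_i^2=2\beta\int_0^\infty x^{2\beta-1}T(x)\,dx.\tag{2}$$
The deterministic counterpart of $Z_n$ is $H_n=V_n+B_n$, where
$$V_n(\beta)=\sum_i\big[-\log(1-w_i)-w_i\big],\qquad B_n(\beta)=n\sum_i(1-w_i)\theta_i^2.$$
We shall use the bounds
$$N/11\le V_n\le uN,\qquad B_n\ge nT(N)/2,\qquad \sum_iw_i\le \frac{uN}{u-1}.\tag{3}$$
The lower bounds hold because $w_i\ge1/2$ exactly when $i\le N$. The upper bounds follow by comparing sums of decreasing terms with integrals, since
$$\int_0^\infty\log(1+x^{-u})\,dx=u\int_0^\infty\frac{dx}{1+x^u},\qquad \int_0^\infty\frac{dx}{1+x^u}\le\frac u{u-1}.\tag{4}$$
Almost sure statements will come from the Borel–Cantelli lemma, so they hold for any joint distribution of the data at different $n$. The letters $c,C$ denote positive constants.

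A *structure* is a sequence $\mathcal S=(\mathcal S_m)_{m\ge1}$ of Boolean algebras of subsets of $\mathbb R^m$ that contains all semialgebraic sets and is closed under Cartesian products and coordinate projections. Its members are called *definable*, and so are functions whose graphs are members. Any set described from definable sets by logical connectives and quantifiers over real variables is definable.

The structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. It is *polynomially bounded* if every definable $g:\mathbb R\to\mathbb R$ is $O(t^K)$ as $t\to\infty$, for some $K$.

**Definition.** A signal is *tame* if it is definable in some o-minimal structure. It is *power tame* if that structure can be chosen polynomially bounded.

**Example 1.** Analytic functions restricted to compact boxes generate a polynomially bounded o-minimal structure. We call its functions *subanalytic* (meaning globally subanalytic). They include splines, trigonometric polynomials, ReLU networks, and piecewise polynomial images whose semialgebraic edges may have corners and cusps. By (F3) below, adding $\exp$ preserves o-minimality. The function $\sin(1/x)$ is not tame.

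We use four facts about o-minimal structures. The first two are in van den Dries (1998).

- **(F1)** Definable sets are Borel. A definable function on a half-line $(t_0,\infty)$ is eventually monotone and $C^1$, and its derivative is definable.
- **(F2)** If $A\subset\mathbb R^{m+1}$ is definable, the number of connected components of $\{t:(x,t)\in A\}$ is bounded in $x$.
- **(F3)** Every o-minimal structure is contained in an o-minimal structure that defines $\exp$ (Speissegger (1999)).
- **(F4)** In a polynomially bounded o-minimal structure, an eventually positive definable function is asymptotic to $ct^a$ (Miller (1994)). For subanalytic functions $a$ is rational (van den Dries and Miller (1996)).

**Remark 1.** A bounded tame signal has $\bar\beta\ge1/(2d)$. By (F2), each set $\{f>z\}$ meets each line parallel to an axis in boundedly many intervals. Integration over $z$ gives $\|f(\cdot+h)-f\|_1\le C|h|$ for the periodic extension. Hence $\|f(\cdot+h)-f\|_2^2\le C|h|$, and $f$ lies in all Sobolev spaces of order below $1/2$.

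**Example 2.** The indicator of $[0,1/2]^2$ is tame and has $\bar\beta=1/4$. At odd frequencies on the axes it has coefficients with $\theta_i^2\asymp1/i$. So it satisfies no bound $\theta_i^2\le Ci^{-1-2\beta}$ with $\beta>0$. Such a bound is part of self-similarity in Szabó et al. (2015).

A positive measurable function $g$ is *regularly varying* with index $a$ if $g(zx)/g(x)\to z^a$ as $x\to\infty$, for all $z>0$. We use the uniform convergence theorem, Potter's bounds and Karamata's integration theorem from Bingham, Goldie and Teugels (1987, Section 1.5). Their Theorem 1.7.4 gives the following.

- **(K)** Let $U$ be nondecreasing and zero on $(-\infty,0)$. If $F(y)=\int(y+t)^{-r}dU(t)$ is regularly varying with index $-\sigma$, where $0<\sigma<r$, then $U(y)\sim cy^rF(y)$.

## 3 Main results

The first theorem says that a tame signal cannot hide its roughness at sparse scales.

**Theorem 1.** *Let $f$ be tame with $0<\bar\beta<\infty$.*

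1. *The tail $T$ is regularly varying with index $-2\bar\beta$.*
2. *If $f$ is power tame, then $cx^{-2\bar\beta}\le T(x)\le x^{-2\bar\beta}(\log x)^C$ for large $x$. In particular $\theta\notin\Theta_{\bar\beta}$. If $f$ is subanalytic, $\bar\beta$ is rational.*

*Proof.* Let $f_k$, $k\in\mathbb Z^d$, be the complex Fourier coefficients. The frequency $k_i$ of the $i$th basis function satisfies $|k_i|^d\sim i/v_d$, where $v_d$ is the volume of the unit ball. Therefore
$$\sigma:=d\bar\beta=\sup\Big\{s:\sum_k|k|^{2s}|f_k|^2<\infty\Big\}.$$
Fix an integer $r>\sigma$ and put
$$F(y)=\sum_k|f_k|^2\Big(\frac{|k|^2}{y+|k|^2}\Big)^r,\qquad y\ge1.$$
As $f$ is not constant, $F(y)\ge cy^{-r}$. We shall represent $F$ as a volume.

Extend $f$ periodically. The extension is definable on every bounded box. Write $\Delta_hf=f(\cdot+h)-f$. For $j\le r$, take independent standard exponential variables $\tau_j$ and standard normal vectors $g_j\in\mathbb R^d$, and set $\zeta_j=\sqrt{\tau_j}\,g_j/(\pi\sqrt2)$. Then
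$$\mathrm E\big|e^{2\pi \mathrm i k\cdot\zeta_j/\sqrt y}-1\big|^2=2-2\,\mathrm Ee^{-\tau_j|k|^2/y}=\frac{2|k|^2}{y+|k|^2}.\tag{5}$$
By Parseval's identity,
$$2^rF(y)=\mathrm E\int_{[0,1]^d}D_y\,dx,\qquad D_y=\big|\Delta_{\zeta_1/\sqrt y}\cdots\Delta_{\zeta_r/\sqrt y}f(x)\big|^2.\tag{6}$$

Since $\sigma>0$, the Sobolev embedding gives $f\in L_{2+2\eta}$ for some $\eta>0$. So $\int D_y^{1+\eta}dx\le C$, whatever the shifts. Choose an integer $M>r/\eta$. Replacing $D_y$ by $\min(D_y,y^M)$ changes (6) by $O(y^{-M\eta})$. Restricting to $\tau_j\le\sqrt y$ and $|g_j|^2\le\sqrt y$ for all $j$ changes it by $O(e^{-c\sqrt y})$, and leaves only shifts of length at most one.

What remains is the volume $|A_y|$ of
$$A_y=\big\{(x,\tau,g,z):\ x\in[0,1]^d,\ 0<\tau_j\le\sqrt y,\ |g_j|^2\le\sqrt y,\ 0<z<\varphi(\tau,g)\min(D_y,y^M)\big\},$$
where $\varphi$ is the joint density of the $\tau_j$ and $g_j$. By (F3), this family is definable in an o-minimal structure, and it is moderate in the sense of Section 4. Both errors are $o(y^{-r})$, so $|A_y|\sim2^rF(y)$. Lemma 3 shows that $F$ is regularly varying.

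For $0<s<r$ we have $\int_1^\infty y^{s-1}F(y)\,dy\asymp\sum_k|k|^{2s}|f_k|^2$. The integral thus converges for $s<\sigma$ and diverges for $s>\sigma$, so the index of $F$ is $-\sigma$.

Now apply (K) to $U(t)=\sum_{|k|^2\le t}|k|^{2r}|f_k|^2$. Integration by parts and Karamata's integration theorem give
$$T^*(y):=\sum_{|k|^2>y}|f_k|^2=r\int_y^\infty\frac{U(t)}{t^{r+1}}\,dt-\frac{U(y)}{y^r}\sim\Big(\frac r\sigma-1\Big)\frac{U(y)}{y^r}\sim cF(y).$$
With $i=\lfloor x\rfloor$ we have $T^*(|k_i|^2)\le T(x)\le T^*(|k_i|^2-1)$. Hence
$$T(x)\sim cF(x^{2/d}),\tag{7}$$
which proves part 1.

For part 2, take the $\zeta_j$ uniform on $[-1,1]^d$ instead. The left side of (5) is then comparable with $\min(1,|k|^2/y)$, uniformly in $k$ and $y$. Truncation at $y^M$ now gives a moderate family with volume $\asymp F(y)$. This family does not involve $\exp$, so it is definable in the given polynomially bounded structure.

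Lemma 1 and (F4) yield $cy^a\le F(y)\le y^a(\log y)^C$ for large $y$, with $a$ rational in the subanalytic case. Necessarily $a=-\sigma$. The assertions follow from (7) and (2). □

**Remark 2.** Part 1 gives $T(x)/(T(x)-T(2x))\to(1-4^{-\bar\beta})^{-1}$. So every tame signal with $0<\bar\beta<\infty$ satisfies the polished tail condition of Szabó et al. (2015).

For $0<\bar\beta<\infty$ define
$$p=2\bar\beta+1,\qquad J_m=\int_0^\infty\frac{dx}{(1+x^p)^m},\qquad \kappa_n=\inf\{x>0:2\bar\beta nT(x)\le x\}.$$

**Theorem 2.** *Let $f$ be tame with $\bar\beta\in(0,\infty]$. Then $\hat\beta_n\to\bar\beta$ almost surely. If $\bar\beta<\infty$, then $\hat N_n/\kappa_n\to1$ almost surely. If moreover $f$ is power tame, then $\hat\beta_n-\bar\beta=O(\log\log n/\log n)$ almost surely.*

*Proof.* We argue along a realization that lies in the events $\Omega_n$ of Lemma 4 for all large $n$.

Let $\bar\beta<\infty$. Then $\kappa_n\to\infty$. For $z>1$, the inequality defining $\kappa_n$ holds at $z\kappa_n$ and fails at $\kappa_n/z$. Theorem 1 therefore gives
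$$\frac{2\bar\beta nT(z\kappa_n)}{\kappa_n}\to z^{-2\bar\beta}\ \text{ locally uniformly in }z>0,\qquad \kappa_n=n^{1/p+o(1)}.\tag{8}$$
By (1) there are $\beta_n\in S_n$ with $\beta_n\to\bar\beta$ and $N_n(\beta_n)\sim\kappa_n$. Lemma 6 gives $H_n(\beta_n)\sim pJ_1\kappa_n$, and so, by Lemma 4,
$$H_n(\hat\beta_n)\le(pJ_1+o(1))\kappa_n.\tag{9}$$

By (3), both $\hat N_n$ and $nT(\hat N_n)$ are $O(\kappa_n)$. In view of (8) and the monotonicity of $T$, the ratio $z_n=\hat N_n/\kappa_n$ stays in a compact subset of $(0,\infty)$. Hence $\hat\beta_n\to\bar\beta$, and Lemma 6 applies to this sequence too:
$$H_n(\hat\beta_n)\sim J_1\kappa_n\big(2\bar\beta z_n+z_n^{-2\bar\beta}\big).$$
The function $2\bar\beta z+z^{-2\bar\beta}$ attains its minimum $p$ only at $z=1$. So (9) forces $z_n\to1$.

For power tame $f$, Theorem 1 gives $\log\kappa_n=p^{-1}\log n+O(\log\log n)$. The stated rate follows because $2\hat\beta_n+1=\log n/\log\hat N_n$.

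Finally let $\bar\beta=\infty$. Fix $b>0$ and take $\beta_n\in S_n$ tending to $b$. Then $B_n(\beta_n)\le\sum_ii^{2\beta_n+1}\theta_i^2=O(1)$. By (3) and Lemma 4, $\hat N_n\le n^{1/(2b+1)+o(1)}$. Thus $\liminf\hat\beta_n\ge b$ for every $b$. □

**Remark 3.** Only the roughest part of the signal has to be tame. If $f$ is as in Theorem 1 and $g$ is any signal of strictly larger smoothness, the tails of $f+g$ and $f$ are asymptotically equal. The proofs of Theorems 2–4 use tameness only through Theorem 1, so they apply to $f+g$.

## 4 Auxiliary results

Fix an o-minimal structure. Call a family $(A_t)_{t\ge t_0}$ of subsets of $\mathbb R^m$ *moderate* if $\{(t,x):x\in A_t\}$ is definable and $A_t\subset[-t^K,t^K]^m$ for some $K$ and all large $t$.

A *down-set* is a set $A\subset(0,\infty)^m$ that contains $\prod_j(0,x_j]$ whenever $x\in A$. For such a set put $b(A)=\sup_{x\in A}x_1\cdots x_m$, with $b(\emptyset)=0$.

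**Lemma 1.** *Let $(A_t)$ be moderate. There is a moderate family of down-sets $A_t^*$ with $|A_t^*|=|A_t|$. The limit $a=\lim\log|A_t|/\log t$ exists in $[-\infty,\infty)$. If $a$ is finite, the definable function $b(t)=b(A_t^*)$ is regularly varying with index $a$, and $b(t)\le|A_t|\le b(t)(\log t)^m$ for large $t$.*

*Proof.* We use the classical one-sided version of Steiner symmetrization. Replace every section of $A_t$ parallel to the first axis by the interval $(0,\ell)$, where $\ell$ is its length. By (F2), $\ell$ is a sum of boundedly many differences of endpoints. It is therefore a definable function of $t$ and the other coordinates. The new family is moderate and has the same volumes.

Repeat this for the other axes. Suppose that a set is stable under decreasing the $i$th coordinate within $(0,\infty)$. Then its sections in direction $j$ grow when that coordinate decreases, so the property survives the $j$th step. After $m$ steps we obtain down-sets $A_t^*$.

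By (F1), $b(t)$ is eventually zero or eventually positive. In the first case $a=-\infty$. In the second, the definable function $tb'(t)/b(t)$ has a limit $a\in[-\infty,\infty]$. Integration shows that $\log b(t)/\log t\to a$, so $a<\infty$, and that $b$ is regularly varying if $a$ is finite. The remaining assertions follow from Lemma 5. □

**Lemma 2.** *Let $(A_s)$ be moderate with $|A_s|=s^{a+o(1)}$ for a finite $a$. Then $|A_{s+h}|/|A_s|\to1$ for every $h>0$.*

*Proof.* By Lemma 1 we may assume that the $A_s$ are down-sets. The symmetric differences $D_s=A_{s+h}\triangle A_s$ form a moderate family. Let $a'$ be the limit of $\log|D_s|/\log s$. It suffices to prove $a'\le a-1$.

The set $U_t=\bigcup_{t\le s\le2t}A_s$ is a definable down-set, and
$$b(U_t)=\sup_{t\le s\le2t}b(A_s)\le t^{a+o(1)}.$$
So $|U_t|\le t^{a+o(1)}$ by Lemma 5.

By (F2) there is a $q$ such that, for every $x$, the set $\{s:x\in A_s\}$ has at most $q$ components. Hence $x$ belongs to at most $2q$ of the sets $D_{t+jh}$, $j=0,1,\dots$, and
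$$\sum_{0\le j\le t/h-1}|D_{t+jh}|\le2q|U_t|\le t^{a+o(1)}.$$
If $a'$ is finite, the left side is $t^{a'+1+o(1)}$. Thus $a'\le a-1$. □

**Lemma 3.** *If $(A_t)$ is moderate and $|A_t|\ge t^{-C}$ for large $t$, then $|A_t|$ is regularly varying.*

*Proof.* By (F3) we may assume that $\exp$ is definable. By Lemma 1 we may assume that the $A_t$ are down-sets in $(0,t^K]^m$, and $b(t)=b(A_t)$ is regularly varying.

Remove from $A_t$ the points with some coordinate at most $t^{-M}$. Their volume is at most $mt^{K(m-1)-M}$, which is $o(|A_t|)$ for a large integer $M$. With $s=\log t$, let $A_s'$ be the image of the remaining set under
$$x\mapsto\big(\log x_1,\dots,\log x_{m-1},\ x_1\cdots x_m/b(t)\big).$$
This map is injective and has Jacobian $1/b(t)$. So $|A_s'|\sim|A_t|/b(t)\ge1$.

Moreover $A_s'\subset[-Cs,Cs]^m$, so $(A_s')$ is a moderate family in the variable $s$. Lemmas 1 and 2 give $|A'_{s+\log z}|/|A_s'|\to1$ for every $z>1$. Thus $|A_t|/b(t)$ is regularly varying with index zero. □

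The next lemma controls the noise simultaneously in $\beta$. As in Kneip (1994), it rests on the monotonicity of the weights.

**Lemma 4.** *For every $\theta\in\ell_2$ there are events $\Omega_n$ with $\sum_n\mathrm P_\theta(\Omega_n^c)<\infty$, and random variables $Y_n$, with the following property. On $\Omega_n$, for all $\beta>0$, both*
$$\big|Z_n(\beta)-Y_n-H_n(\beta)\big|\quad\text{and}\quad\Big|n\|\hat\theta(\beta)-\theta\|^2-\sum_iw_i^2-n\sum_i(1-w_i)^2\theta_i^2\Big|$$
*are at most $H_n(\beta)/\log n+C(\log n)^{11}$. Consequently, on $\Omega_n$,*
$$H_n(\hat\beta_n)\le(1+o(1))\inf_{S_n}H_n+O\big((\log n)^{11}\big).\tag{10}$$

*Proof.* Let $n\ge3$ and put
$$\lambda=(\log n)^2,\qquad M_k=\sum_{i\le k}(\xi_i^2-1),\qquad G_k=\sqrt n\sum_{i>k}\theta_i\xi_i.$$
Let $\Omega_n$ be the event that the last series converges and that, for all $k\ge0$,
$$|M_k|\le\lambda k^{3/4},\qquad |G_k|\le\lambda(1+nT(k))^{3/4}.$$

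The Bernstein bound $\mathrm P(|M_k|>v)\le2e^{-v^2/(4k+4v)}$ shows that the $k$th inequality for $M$ fails with probability at most $2e^{-\lambda\sqrt k/8}$. The sequence $(G_k)$ has the law of $(W(nT(k)))$ for a Brownian motion $W$. Splitting time into the ranges $2^j\le1+t<2^{j+1}$, we see that some inequality for $G$ fails with probability at most $2\sum_{j\ge0}e^{-\lambda^22^{j/2}/4}$. Hence $\mathrm P_\theta(\Omega_n^c)\le Ce^{-\lambda/8}$.

Let $a_i$ be $w_i$ or $w_i^2$. This sequence decreases and $a_i\le\min(1,N/i)$. On $\Omega_n$, summation by parts gives
$$\Big|\sum_ia_i(\xi_i^2-1)\Big|\le\lambda\sum_k(a_k-a_{k+1})k^{3/4}\le\lambda\sum_ia_ii^{-1/4}\le C\lambda N^{3/4}.$$
Let $c_i$ be $1-w_i$ or $(1-w_i)^2$, with $c_0=0$. The increments $c_{k+1}-c_k$ form a probability distribution. By Jensen's inequality,
$$\Big|\sqrt n\sum_ic_i\theta_i\xi_i\Big|=\Big|\sum_{k\ge0}(c_{k+1}-c_k)G_k\Big|\le\lambda(1+B_n)^{3/4}.$$
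By (3), both bounds are at most $C\lambda H_n^{3/4}$.

With $Y_n=-n\|\theta\|^2-2G_0$ we have
$$Z_n-Y_n=H_n-\sum_iw_i(\xi_i^2-1)+2\sqrt n\sum_i(1-w_i)\theta_i\xi_i,$$
$$n\|\hat\theta(\beta)-\theta\|^2=\sum_iw_i^2\xi_i^2+n\sum_i(1-w_i)^2\theta_i^2-2\sqrt n\sum_i\big[(1-w_i)-(1-w_i)^2\big]\theta_i\xi_i.$$
Young's inequality gives $C\lambda H_n^{3/4}\le H_n/\log n+C'(\log n)^{11}$, which proves the two bounds. Finally, (10) follows because $\hat\beta_n$ minimizes $Z_n$. □

## 5 Goodness-of-fit testing

Fix $\beta_0>0$ and consider the problem without a gap,
$$H_0:\theta\in\Theta_{\beta_0}\qquad\text{against}\qquad H_1:\theta\notin\Theta_{\beta_0}.$$
With $\delta_n=(\log n)^{-1/2}$, we reject $H_0$ when
$$\hat\beta_n\le\beta_0+\delta_n.$$
This is the test of Belitser and Enikeeva (2005) with the threshold moved to the other side of $\beta_0$. The reason is that a power tame signal of smoothness exactly $\beta_0$ belongs to the alternative.

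Also let $\tilde\beta_n$ be a rational number with the smallest denominator in $[\hat\beta_n-\delta_n,\hat\beta_n+\delta_n]$. Identification with finitely many errors, in this spirit, goes back to Cover (1973).

**Theorem 3.** *Let $\bar\beta>0$. Each of the following holds almost surely for all sufficiently large $n$.*

1. *If $f$ is tame and $\bar\beta\ne\beta_0$, the test decides correctly.*
2. *If $f$ is power tame, the test decides correctly, also when $\bar\beta=\beta_0$.*
3. *If $f$ is subanalytic and $\bar\beta<\infty$, then $\tilde\beta_n=\bar\beta$.*

*Proof.* Part 1 follows from $\hat\beta_n\to\bar\beta$.

If $f$ is power tame and $\bar\beta<\infty$, Theorem 2 gives $|\hat\beta_n-\bar\beta|\le\delta_n$ eventually. When $\bar\beta=\beta_0$ the test therefore rejects, and this is correct by Theorem 1.

In part 3, $\bar\beta$ is a fraction with some denominator $q$. Every other fraction with denominator at most $q$ is at distance at least $q^{-2}$ from it. So eventually $\bar\beta$ is the only such fraction in the interval. □

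We leave open whether some test handles the case $\bar\beta=\beta_0$ for all tame signals.

**Remark 4.** Without a restriction on the signal, no gap is large enough. This follows from a standard category argument; compare Koplowitz, Steif and Nerman (1995).

Let $\psi_n$ be tests with $\mathrm E_\theta\psi_n\to0$ for all finitely supported $\theta$, and let $\beta_1>0$. Each map $\theta\mapsto\mathrm E_\theta\psi_n$ is continuous on the Hilbert space $\Theta_{\beta_1}$. So
$$\bigcap_m\bigcup_{n\ge m}\{\theta:\mathrm E_\theta\psi_n<1/m\}$$
is a dense $G_\delta$ in that space, whereas $\bigcup_j\Theta_{\beta_1+1/j}$ is meagre. Hence some signal of smoothness exactly $\beta_1$ has $\liminf\mathrm E_\theta\psi_n=0$. In particular, the consistency asserted for gaps above $1/2$ in Remark 12 of Belitser and Enikeeva (2005) requires an assumption on the signal.

## 6 Discussion: adaptive estimation, credible balls and noiseless data

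Let $\hat\theta_n=\hat\theta(\hat\beta_n)$. Fix $\gamma\in(0,1)$, and let $\hat\rho_n$ be the radius of the ball around $\hat\theta_n$ that has mass $1-\gamma$ under the posterior with $\beta=\hat\beta_n$. Define
$$C_n(L)=\{\vartheta:\|\vartheta-\hat\theta_n\|\le L\hat\rho_n\},\qquad R_n(\theta)=\inf_{1\ge\lambda_1\ge\lambda_2\ge\dots\ge0}\sum_i\Big[(1-\lambda_i)^2\theta_i^2+\frac{\lambda_i^2}n\Big].$$
The quantity $R_n(\theta)$ is the risk of the best monotone linear filter, chosen with knowledge of $\theta$. Cavalier and Tsybakov (2001) approach it by blockwise Stein estimation. For tame signals, fitting the single parameter $\beta$ is enough.

**Theorem 4.** *Let $f$ be tame with $0<\bar\beta<\infty$. Then, almost surely,*
$$\|\hat\theta_n-\theta\|^2\sim\hat\rho_n^2\sim R_n(\theta)\sim\frac{\pi/p}{\sin(\pi/p)}\,\frac{\kappa_n}n.$$
*In particular, $\mathrm P_\theta\{\theta\in C_n(L)\}$ tends to $1$ if $L>1$ and to $0$ if $L<1$.*

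*Proof.* The constant in the display is $J_1$. By Lemmas 4 and 6, Theorem 2, (8) and (9),
$$n\|\hat\theta_n-\theta\|^2=J_2\kappa_n+(J_1-J_2)\kappa_n+o(\kappa_n).$$

Next, $n\hat\rho_n^2$ is a fixed quantile of a distribution with mean $\sum_iw_i(\hat\beta_n)\sim J_1\kappa_n$ and variance $2\sum_iw_i^2(\hat\beta_n)=O(\kappa_n)$. Chebyshev's inequality gives $n\hat\rho_n^2\sim J_1\kappa_n$.

The filter $w(\beta_n)$ from the proof of Theorem 2 shows that $nR_n(\theta)\le(J_1+o(1))\kappa_n$. For the reverse bound, fix $\varepsilon\in(0,1)$ and put
$$v_i=n^{-1}(i/\kappa_n)^{-p}\,\mathbf 1\{\varepsilon\kappa_n<i\le\kappa_n/\varepsilon\}.$$
By (8), $T(k)\ge(1-o(1))\sum_{i>k}v_i$ uniformly over the integers $k$ between $\lfloor\varepsilon\kappa_n\rfloor$ and $\kappa_n/\varepsilon$. This extends to smaller $k$ by monotonicity, and it is trivial for larger $k$.

Since $(1-\lambda_i)^2$ is nondecreasing, summation by parts gives
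$$R_n(\theta)\ge(1-o(1))\sum_i\min_\lambda\Big[(1-\lambda)^2v_i+\frac{\lambda^2}n\Big]=(1-o(1))\sum_i\frac{v_i}{1+nv_i}.$$
The last sum is asymptotic to $n^{-1}\kappa_n\int_\varepsilon^{1/\varepsilon}(1+x^p)^{-1}dx$. Let $\varepsilon\to0$. □

The comparison is with linear filters in the given basis. Nonlinear methods can converge faster at particular tame signals.

One may ask whether a larger class of signals, closed under the same operations, would serve equally well. For continuous signals the answer is no.

**Theorem 5.** *Let $\mathcal S$ be any structure, not necessarily o-minimal. Let $\mathcal C$ be the class of its continuous definable signals, in all dimensions. The following are equivalent.*

*(a) Every signal in $\mathcal C$ is tame.*

*(b) For every $L>1$, $\mathrm P_\theta\{\theta\in C_n(L)\}\to1$ for all signals in $\mathcal C$ with $0<\bar\beta<\infty$.*

*(c) For some $L<\infty$, $\liminf_n\mathrm P_\theta\{\theta\in C_n(L)\}>0$ for all signals in $\mathcal C$ with $0<\bar\beta<\infty$.*

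*Proof.* Theorem 4 shows that (a) implies (b), and (b) implies (c). Suppose that (a) fails. We use two results from model theory.

- If every definable open subset of $\mathbb R$ has finitely many components, then the definable open sets generate an o-minimal structure (Miller and Speissegger (1999)).
- If a closed discrete set $D\subset\mathbb R$ and a map $D^m\to\mathbb R$ with somewhere dense image are definable, then so is $\mathbb Z$ (Hieronymi (2010)).

*Step 1: a lacunary sequence.* The graph of a continuous signal is closed. By the first result, some definable open subset of $\mathbb R$ therefore has infinitely many components. After a semialgebraic homeomorphism, it lies in $(0,1)$. The reciprocals of the lengths of its components form a definable set $D=\{d_1<d_2<\dots\}$ with $d_j\to\infty$.

If $d_{j+1}/d_j\to1$, the quotients of elements of $D$ are dense in $(1,\infty)$. Then $\mathbb Z$ is definable. So are the powers of $2$, which are the positive integers with no odd divisor above $1$. Otherwise, for some $\rho>1$, the $d_j$ with $d_{j+1}\ge\rho d_j$ form an infinite definable set.

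In both cases, raising to an integer power gives, for any $R\ge4$, a definable set $\{t_j\}$ with $t_1\ge2$ and $t_{j+1}\ge Rt_j$.

*Step 2: the signal.* Let $\phi(x)=c(x-1)^3(2-x)^3\mathbf 1_{[1,2]}(x)$, normalized by $\|\phi\|_2=1$. Put
$$g_j(x)=t_j^{-1}\phi(t_jx),\qquad f=\sum_jg_j.$$
The supports are disjoint, so $f$ is a continuous definable signal on $[0,1]$. In the rest of the proof, $C$ denotes absolute constants and $\varepsilon>0$ is small.

For weights $0\le a_i\le\min\{1,(i/x)^4\}$, write $\|g\|_a^2=\sum_ia_i\theta_i(g)^2$. Since $\|g_l\|_2=t_l^{-3/2}$ and $\|g_l''\|_2=Ct_l^{1/2}$,
$$\|g_l\|_a\le\min\{t_l^{-3/2},\,Cx^{-2}t_l^{1/2}\}.$$
Summing over $l$ with $a_i=\mathbf 1\{i>x\}$ gives $T(x)\le Cx^{-3}$. Summing over $l\ne j$ gives, when $R$ is large enough in terms of $\varepsilon$,
$$\|f-g_j\|_a\le C\varepsilon^{-6}R^{-1/2}t_j^{-3/2}\le\varepsilon t_j^{-3/2}\qquad\text{if }x\ge\varepsilon^3t_j.\tag{11}$$
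Every coefficient of $g_j$ is at most $\sqrt2\|g_j\|_1\le\sqrt2\,t_j^{-2}$ in absolute value. Together with (11), this yields
$$T(\varepsilon t_j)\ge(1-C\varepsilon)t_j^{-3}.\tag{12}$$
By (2), $\bar\beta=3/2$.

*Step 3: failure of coverage.* Take $t=t_j$ with $j$ large, $n=\lceil\varepsilon^2t^4\rceil$ and $\mu=nt^{-3}\sim\varepsilon^2t$. We work on $\Omega_n$.

By (1) there is $\beta\in S_n$ with $\varepsilon^3t\le N_n(\beta)\le2\varepsilon^3t$. It satisfies $4\le2\beta+1\le5$. So (11) applies to $a_i=1-w_i(\beta)$ and gives $B_n(\beta)\le(1+\varepsilon)^2\mu$, while $V_n(\beta)\le10\varepsilon\mu$ by (3). By (10),
$$H_n(\hat\beta_n)\le(1+C\varepsilon)\mu.\tag{13}$$

Hence $\hat N_n\le C\varepsilon^2t$. It follows that $2\hat\beta_n+1\ge2$, and that $w_i(\hat\beta_n)\le C\varepsilon$ for $i>\varepsilon t$. By (12),
$$B_n(\hat\beta_n)\ge n\sum_i\big(1-w_i(\hat\beta_n)\big)^2\theta_i^2\ge(1-C\varepsilon)\mu.\tag{14}$$
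Subtracting (14) from (13) gives $V_n(\hat\beta_n)\le C\varepsilon\mu$. By Markov's inequality and (3),
$$n\hat\rho_n^2\le\gamma^{-1}\sum_iw_i(\hat\beta_n)\le C\varepsilon\mu/\gamma.$$
On the other hand, Lemma 4, (13) and (14) give $n\|\hat\theta_n-\theta\|^2\ge\mu/2$.

Given $L$, choose $\varepsilon$ so small that $C\varepsilon L^2/\gamma<1/2$. Then the coverage of $C_n(L)$ tends to zero along these $n$, and (c) fails. □

We close with noiseless data, as in computer experiments. There tameness can often be read off from the formula or program that defines $f$.

Let $Q=(0,1)^d$. Let $x_1,x_2,\ldots\in Q$ be quasi-uniform: the fill distance and the separation of the first $n$ points are both of order $h=n^{-1/d}$. Let $K_\nu$ be their Matérn covariance matrix with smoothness $\nu$, fixed scale and magnitude, and a normalization continuous in $\nu$. With $y=(f(x_i))_{i\le n}$, let $\hat\nu_n$ minimize
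$$\ell(\nu)=q(\nu)+\log\det K_\nu,\qquad q(\nu)=y^\top K_\nu^{-1}y,$$
over $[\nu_-,\nu_+]\subset(0,\infty)$. Put $\bar\nu=\sup\{s:f\in H^s(Q)\}$.

**Theorem 6.** *If $f$ is tame and continuous on $[0,1]^d$, and $\max(d/2,\nu_-)<\bar\nu<\nu_+$, then $\hat\nu_n\to\bar\nu$.*

*Proof.* Theorem 3.11 of Karvonen (2023) gives $\liminf\hat\nu_n\ge\bar\nu$, without tameness. For the upper bound we use three standard estimates. Fix $\nu$, put $\tau=\nu+d/2$, and let $g_\nu$ be the kernel interpolant of the data. If $f\in H^s(Q)$ with $d/2<s\le\tau$, then
$$\|f-g_\nu\|_2\le Ch^s,\qquad c\|g_\nu\|_{H^\tau(Q)}^2\le q(\nu)\le Ch^{-2(\tau-s)},\qquad \lambda_{\min}(K_\nu)\ge ch^{2\nu}.$$
See Narcowich, Ward and Wendland (2006), Wynne, Briol and Girolami (2021) and Wendland (2005, Chapter 12).

Comparison of the spectral densities gives $K_{\nu'}\preceq CK_\nu$ for $\nu_-\le\nu\le\nu'\le\nu_+$. Hence $q(\nu')\ge q(\nu)/C$, and $|\log\det K_\nu|\le Cn\log n$ uniformly in $\nu$. Letting $s\uparrow\bar\nu$ above, we get $\ell(\bar\nu)\le n^{1+o(1)}$. It therefore suffices to show, for each fixed $\nu>\bar\nu$, that $q(\nu)\ge n^{1+c}$ eventually.

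Take an integer $r>\tau$ and put
$$\omega(g,t)^2=t^{-d}\int_{|v|\le t}\int_{Q\cap(Q-rv)}|\Delta_v^rg(x)|^2\,dx\,dv.$$
For $0<s<r$, a function $g\in L_2$ lies in $H^s(Q)$ exactly when $\int_0^1t^{-2s-1}\omega(g,t)^2dt<\infty$, and then $\omega(g,t)\le Ct^s\|g\|_{H^s(Q)}$ (DeVore and Sharpley (1993)).

Now $\omega(f,1/t)^2$ is the volume of a moderate family. Lemma 1 and this characterization give, as $t\to0$,
$$t^{\bar\nu+o(1)}=\omega(f,t)\le C\|f-g_\nu\|_2+Ct^\tau q(\nu)^{1/2}.$$
Choose $t=h^{1-\delta}$ and $s<\bar\nu$ with $s>\max\{d/2,(1-\delta)\bar\nu\}$. The first term on the right is then negligible, so
$$q(\nu)\ge n^{(1-\delta)(1+2(\nu-\bar\nu)/d)+o(1)}.$$
For small $\delta>0$ the exponent exceeds one. □

## 7 Appendix

**Lemma 5.** *Let $A\subset(0,R]^m$ be a nonempty measurable down-set and $b=b(A)$. For every $\varepsilon\in(0,1)$,*
$$b\le|A|\le b\big(1+\log(R^m/b)\big)^{m-1}\le C_{m,\varepsilon}\,b^{1-\varepsilon}R^{m\varepsilon}.$$

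*Proof.* The first inequality holds because $A$ contains the box below each of its points. Next, $A$ lies in $\{x\in(0,R]^m:x_1\cdots x_m\le b\}$. Put $\ell=\log(R^m/b)$. The volume of this set is $R^m$ times the probability that a sum of $m$ independent standard exponential variables exceeds $\ell$. It thus equals $b\sum_{j<m}\ell^j/j!$, which is at most $b(1+\ell)^{m-1}$. Finally, $(1+\ell)^{m-1}\le C_{m,\varepsilon}e^{\varepsilon\ell}$. □

**Lemma 6.** *Let $T$ be regularly varying with index $-2\bar\beta$, where $0<\bar\beta<\infty$. Let $\beta_n\to\bar\beta$, $N=N_n(\beta_n)$ and $w_i=w_i(\beta_n)$. Then*
$$\sum_iw_i\sim J_1N,\qquad\sum_iw_i^2\sim J_2N,\qquad V_n(\beta_n)\sim2\bar\beta J_1N,$$
$$B_n(\beta_n)\sim2\bar\beta J_1\,nT(N),\qquad\sum_i(1-w_i)^2\theta_i^2\sim2\bar\beta(J_1-J_2)\,T(N).$$

*Proof.* For a decreasing function $g\ge0$, the sum $N^{-1}\sum_ig(i/N)$ lies between $\int_{1/N}^\infty g$ and $\int_0^\infty g$. The first line follows by dominated convergence and (4).

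For the second line, let $u=2\beta_n+1$ and $g_n(x)=(x^u/(1+x^u))^m$ with $m\in\{1,2\}$. Then
$$\frac1{T(N)}\sum_i(1-w_i)^m\theta_i^2=\int_0^\infty g_n'(x)\frac{T(Nx)}{T(N)}\,dx.$$
The function $T$ is positive, bounded and nonincreasing. Potter's bounds therefore give
$$T(Nx)/T(N)\le C\max(1,x^{-2\bar\beta-1/4})$$
for all $x>0$ and large $N$. Also $0\le g_n'(x)\le C\min(x^{u-1},x^{-u-1})$. For large $n$, the integrand is thus dominated by $C\min(x^{-1/2},x^{-2})$.

With $g(x)=(x^p/(1+x^p))^m$, the integral converges to
$$\int_0^\infty g'(x)x^{-2\bar\beta}dx=2\bar\beta\int_0^\infty g(x)x^{-p}dx.$$
The last integral is $J_1$ for $m=1$ and $J_1-J_2$ for $m=2$. □

## References

[1] Belitser, E. (2017). On coverage and local radial rates of credible sets. *Ann. Statist.* **45** 1124–1151.

[2] Belitser, E. and Enikeeva, F. (2005). Empirical Bayesian test of the smoothness. Preprint of 7 April 2005, Utrecht University and EURANDOM.

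[3] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press.

[4] Bull, A. D. (2012). Honest adaptive confidence bands and self-similar functions. *Electron. J. Stat.* **6** 1490–1516.

[5] Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* **10** 247–282.

[6] Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* **44** 884–888.

[7] Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *Ann. Statist.* **1** 862–871.

[8] DeVore, R. A. and Sharpley, R. C. (1993). Besov spaces on domains in $\mathbb R^d$. *Trans. Amer. Math. Soc.* **335** 843–864.

[9] van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

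[10] van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* **84** 497–540.

[11] Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* **38** 1122–1170.

[12] Hieronymi, P. (2010). Defining the set of integers in expansions of the real field by a closed discrete set. *Proc. Amer. Math. Soc.* **138** 2163–2168.

[13] Karvonen, T. (2023). Asymptotic bounds for smoothness parameter estimates in Gaussian process interpolation. *SIAM/ASA J. Uncertain. Quantif.* **11** 1225–1257.

[14] Knapik, B. T., Szabó, B. T., van der Vaart, A. W. and van Zanten, J. H. (2016). Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Related Fields* **164** 771–813.

[15] Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

[16] Koplowitz, J., Steif, J. E. and Nerman, O. (1995). On Cover's consistent estimator. *Scand. J. Statist.* **22** 395–397.

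[17] Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* **48** 769–783.

[18] Miller, C. (1994). Exponentiation is hard to avoid. *Proc. Amer. Math. Soc.* **122** 257–259.

[19] Miller, C. and Speissegger, P. (1999). Expansions of the real line by open sets: o-minimality and open cores. *Fund. Math.* **162** 193–208.

[20] Narcowich, F. J., Ward, J. D. and Wendland, H. (2006). Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.* **24** 175–186.

[21] Picard, D. and Tribouley, K. (2000). Adaptive confidence interval for pointwise curve estimation. *Ann. Statist.* **28** 298–335.

[22] Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* **508** 189–211.

[23] Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* **43** 1391–1428.

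[24] Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press.

[25] Wynne, G., Briol, F.-X. and Girolami, M. (2021). Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *J. Mach. Learn. Res.* **22**, paper 123.
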